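# When Does Infinite Task Learning Recover Density Level Sets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-class support vector machines depend on a hyperparameter θ, the target fraction of outliers. Infinite Task Learning (Brault et al., 2019) trains them for a continuum of values of θ at once. Whether the learned sets keep their statistical meaning at every θ was left open. We settle this for Gaussian input kernels with slowly vanishing bandwidth and unpenalized thresholds. The sets asymptotically have the right mass, uniformly in θ. They converge to the density level sets *if and only if* an explicit function of the density, the task measure and the task kernel satisfies a crossing condition. It follows that a fixed finite family of tasks is never consistent, and neither is the uniform task measure. A continuum with an atom at θ = 1 can be consistent, and a data-driven one recovers all levels of every bounded continuous density without flat parts. For tasks sharing one score, we determine exactly which levels are recovered. We also give convergence rates and a sufficient number of tasks.

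## 1 INTRODUCTION

Novelty detection asks for a family of acceptance regions indexed by a false alarm rate θ. Ideally these regions (i) have probability 1 − θ, which is called the θ-property, (ii) approach the level sets of the density, and (iii) are available for every θ after a single training run.

The one-class support vector machine (OCSVM; Schölkopf et al., 2001) treats one value of θ. Multi-task versions treat finitely many (Lee and Scott, 2010; Glazer et al., 2013). Brault et al. (2019) introduced Infinite Task Learning (ITL), which integrates the loss against a measure on θ and couples the tasks through a kernel. Their generalization bounds concern supervised tasks. For density level set estimation they observed (i) experimentally and asked whether it holds asymptotically for all θ. They chose their penalty with (ii) in mind.

The usual support for (ii) is the theorem of Vert and Vert (2006): as the bandwidth vanishes, the OCSVM score converges to a truncated density. This gives the level sets strictly below the truncation. It does not describe the set returned by the algorithm, whose threshold lies on the plateau, and it does not cover coupled tasks.

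We show that the coupling decides consistency, and that a continuum of tasks can succeed where every finite family fails. Our *contributions* are the following.

- We prove the θ-property uniformly over the continuum (Theorem 1).
- We give a necessary and sufficient condition for consistency, for general task kernels and task measures (Theorem 2). It yields two obstructions that hold for every density, and a universally consistent scheme (Corollary 3).
- We identify the recovered levels one by one when the tasks share a score (Theorem 4), and we prove rates (Theorem 5).

Section 2 defines the estimator. Section 3 treats consistency and Section 4 treats rates. Examples are in Section 5, and Section 6 concludes. Complete proofs are in the supplement.

## 2 FROM ONE LEVEL SET TO A CONTINUUM

**Notations:** $|x|_+=\max(x,0)$, and $|A|$ is the Lebesgue measure of a set $A$. The sample $x_1,\dots,x_n$ is i.i.d. from a distribution $P$ on $\mathbb R^d$, with empirical measure $P_n$. We write $Pf$ and $P_nf$ for integrals, and $P_na=\frac1n\sum_i a_i$ for a vector $a$. The input kernel is $k_\sigma(x-x')$, where
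$$k_\sigma(x)=(2\pi\sigma^2)^{-d/2}e^{-|x|^2/2\sigma^2}.$$
Its reproducing kernel Hilbert space (RKHS) is $\mathcal H_\sigma$. The hyperparameter space is $\Theta=[\epsilon,1]$, with $0<\epsilon<1$.

### 2.1 A single task

We assume throughout:

**(A1)** $P$ has a bounded continuous density $p$, and $|\{p=y\}|=0$ for every $y>0$.

Let $c$ be the quantile function of $p(X)$. It is continuous and strictly increasing on $[0,1]$, with $c(0)=0$. The *density rank* $U(x)=P(p(X)\le p(x))$ is uniform under $P$, and $p=c\circ U$. The target of task θ is
$$L_\theta=\{p\ge c(\theta)\}=\{U\ge\theta\},\qquad P(L_\theta)=1-\theta .$$

The OCSVM minimizes $\frac12\|f\|^2_{\mathcal H_\sigma}+R_\theta(f)$, where
$$R_\theta(f)=\min_{t\in\mathbb R}\Big\{-t+\tfrac1\theta P_n|t-f|_+\Big\}.\tag{1}$$
The minimizers in (1) are the empirical θ-quantiles of $f$, that is, the numbers $t$ with $P_n(f<t)\le\theta\le P_n(f\le t)$.

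### 2.2 Coupling finitely or infinitely many tasks

A *design* consists of a probability measure $\mu_n$ on Θ and a continuous positive semidefinite kernel $\Lambda_n$ on Θ. The ITL estimator is
$$h_n=\operatorname*{argmin}_{h\in\mathcal H_\sigma\otimes\mathcal H_{\Lambda_n}}\ \tfrac12\|h\|^2+\int_\Theta R_\theta(h(\cdot,\theta))\,d\mu_n(\theta).\tag{2}$$
It returns the sets
$$A_n(\theta)=\{x:h_n(x,\theta)\ge t_n(\theta)\},$$
where $t_n(\theta)$ is any measurable choice of minimizer in (1) for $f=h_n(\cdot,\theta)$. The thresholds are unpenalized, as in the OCSVM. Brault et al. also put an RKHS penalty on them, which we omit.

Both of their penalties on $h$ have the form (2). Let $k_\Theta$ be their kernel on the hyperparameters.

- **Ridge penalty.** Take $\Lambda_n=k_\Theta/\lambda$.
- **$L^{2,1}$-penalty**, $\frac12\int\|h(\cdot,\theta)\|^2_{\mathcal H_\sigma}d\mu_n$. If $k_\Theta$ has finite rank, $\Lambda_n$ is the kernel of the orthogonal projection onto $\mathcal H_{k_\Theta}$ in $L^2(\mu_n)$. For a fixed finite set of tasks the same holds for every $k_\Theta$; we then extend $\Lambda_n$ by linear interpolation. The case $\Lambda_n\equiv1$ with finitely many tasks is the q-OCSVM of Glazer et al. (2013).

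In practice $\mu_n$ is a quadrature rule with $m$ nodes. The design may depend on the data, subject to the following assumption.

**(A2)** In probability, $\mu_n\to\mu$ weakly and $\Lambda_n\to\Lambda$ uniformly. The limit $(\mu,\Lambda)$ is deterministic, and $\bar\Lambda(\theta):=\int\Lambda(\theta,\theta')\,d\mu(\theta')>0$ on Θ.

The positivity holds for Gaussian and Laplace task kernels. It also holds for projections onto spaces containing the constants, where $\bar\Lambda=1$.

We use two regimes for the deterministic bandwidth $\sigma=\sigma_n$:
$$\textbf{(B)}\ \ \sigma\to0,\ n\sigma^{2d}\to\infty;\qquad\qquad\textbf{(B′)}\ \ \sigma\to0,\ n\sigma^{d}\to\infty .$$
The error at level θ is $e_n(\theta)=P(A_n(\theta)\triangle L_\theta)$. We call ITL *consistent* if its average error over the trained tasks,
$$\mathrm{err}_n=\int e_n\,d\mu_n,$$
tends to zero. All limits of random quantities are in probability.

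## 3 SOLVING THE CONSISTENCY PROBLEM

### 3.1 The θ-property

**Theorem 1 (θ-property).** *Under (B),*
$$\sup_{\theta\in\Theta}\big|P(A_n(\theta))-(1-\theta)\big|\to0 .$$
*If $p$ has compact support, the supremum is $O_P\big((\log n)^{d/2}(n\sigma^{2d})^{-1/2}\big)$.*

*Sketch of proof.* Margin bounds do not apply, because $h_n-t_n$ may tend to zero on a set of positive mass. We use instead that it is an entire function of controlled growth. Outside a small set, its sign is that of a polynomial of degree $O(\sigma^{-2})$.

### 3.2 A criterion for consistency

Put $d\tau(\theta)=d\mu(\theta)/\theta$. For $u\in[0,1)$ and $\theta\in\Theta$, define
$$s(u,\theta)=\int_{(u,1]}\Lambda(\theta,\theta')\,d\tau(\theta'),\qquad G(u,\theta)=c(u)\,s(u,\theta).$$
If every task were solved correctly, a sample point of density rank $u$ would be an outlier exactly for the tasks $\theta'>u$. It would then have weight $s(u,\theta)$ in the score of task θ, and its own score would be close to $G(u,\theta)$. Our main result says that ITL is consistent exactly when these scores agree with the decisions that produced them.

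**Theorem 2 (Consistency criterion).** *Under (B), $\mathrm{err}_n\to0$ if and only if, for every $\theta\in\operatorname{supp}\mu$,*
$$G(u,\theta)\le G(u',\theta)\qquad\text{whenever }0<u<\theta<u'<1.\tag{3}$$
*If (3) fails, then $\mathrm{err}_n\ge c_0-o_P(1)$ for a constant $c_0>0$.*

*If $G(\cdot,\theta)$ is strictly increasing for every $\theta\in\Theta$, then $\sup_{\theta\in\Theta}e_n(\theta)\to0$, and for this (B′) suffices.*

*Sketch of proof.* We compare the dual solution with the one obtained by sorting the sample according to $p$. Condition (3) forces the two induced scores together in RKHS norm. Testing their difference against a smoothed copy of $p$ then forces the dual variables together. Conversely, a small error makes $h_n$ close to $G(U,\cdot)$, which must then satisfy (3).

**Corollary 3 (Choice of the tasks).** *Assume (B) in (a)–(c) and (B′) in (d).*

- *(a) If μ has an atom in $[\epsilon,1)$, ITL is inconsistent for every density and every task kernel. This covers every fixed finite family of tasks other than $\{1\}$.*
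- *(b) If μ has no atom at 1, ITL is inconsistent for every density and every task kernel. This covers the uniform measure.*
- *(c) For every fixed $(\mu,\Lambda)$ with $\mu\ne\delta_1$, some density makes ITL inconsistent.*
- *(d) Let $\hat c$ be the right-continuous empirical quantile function of the values $(k_\sigma*P_n)(x_i)$. Take $\Lambda_n\equiv1$, and define the probability measure $\mu_n$ by*
$$\int_{(u,1]}\frac{d\mu_n(\theta)}{\theta}\ \propto\ \hat c(\max(u,\epsilon))^{-1/2},\qquad 0\le u<1 .$$
*For every density satisfying (A1), the limit μ has support Θ, the sets $A_n(\theta)$ are nested, and $\sup_\theta e_n(\theta)\to0$.*

Taken alone, the task θ = 1 is the Parzen density estimator. A consistent design must give positive limiting weight to this task and to no other single task.

### 3.3 Which levels survive

When (3) fails, part of the continuum may still be recovered. We determine this part for $\Lambda_n\equiv1$, where $h_n(x,\theta)=f_n(x)$. Define
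$$S(u)=\int|\theta-u|_+\,d\tau(\theta),\qquad M(w)=\sup_{|A|\le w}P(A),\qquad\Gamma(w)=S(1-M(w)).$$
Let $\bar\Gamma$ be the least concave majorant of Γ on $[0,\infty)$, with right derivative $\bar\Gamma'$. Set
$$f^*(x)=\bar\Gamma'\big(|\{p>p(x)\}|\big)\ \text{ if }p(x)>0,\qquad f^*(x)=0\ \text{ otherwise},$$
$$\operatorname{gap}(\theta)=(\bar\Gamma-\Gamma)(|L_\theta|).$$

**Theorem 4 (Recovered levels).** *Let $\Lambda_n\equiv1$ and assume (B). Then $\|f_n-f^*\|_{L^2}\to0$. For $\theta\in\operatorname{supp}\mu$,*
$$e_n(\theta)\to0\iff\operatorname{gap}(\theta)=0 .$$
*The convergence is uniform over these recovered levels. At every level, $e_n(\theta)\ge2\epsilon\operatorname{gap}(\theta)-o_P(1)$.*

*Sketch of proof.* A rearrangement inequality identifies $f^*$. The dual mass of $A_n(\theta)$ tends to $\Gamma(|L_\theta|)$, while that of $L_\theta$ tends to $\bar\Gamma(|L_\theta|)$. Their difference controls $e_n(\theta)$ from both sides.

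**Remarks:**

- *Relation to Brault et al. (2019).* With the $L^{2,1}$-penalty and a strictly positive definite $k_\Theta$, problem (2) splits into independent problems at the quadrature nodes. The proof of Theorem 1 then gives the θ-property uniformly over any number of nodes. However, Corollary 3(a) applies to each node below 1 separately, so adding nodes does not help. The ridge penalty, which they set aside for this problem, can be consistent (Section 5).
- *Relation to Vert and Vert (2006).* For a single task, $f^*$ is their truncated density, up to normalization. Lowering the threshold after training, as they and Thomas et al. (2015) do, recovers levels other than the trained one. Our negative statements concern the trained levels.
- *Earlier ideas.* Formula (1) is the representation of conditional value-at-risk of Rockafellar and Uryasev (2000), and its mixtures are spectral risks (Acerbi, 2002). Passing from Γ to $\bar\Gamma$ is the ironing operation of Myerson (1981). Concave majorants of concentration functions appear in Polonik (1998).

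## 4 Error Bounds

Let $h^*(x)=G(U(x),\cdot)\in\mathcal H_\Lambda$. Define the smoothing and quadrature errors
$$b(\sigma)=\|k_\sigma*h^*-h^*\|_{L^2(\mathbb R^d;\mathcal H_\Lambda)},\qquad q_n=\|\Lambda_n-\Lambda\|_\infty+\sup_u\big|(\mu_n-\mu)((u,1])\big| .$$

**Theorem 5 (Rate).** *Assume (B′). Suppose that Λ is Lipschitz, that μ has a bounded density on $[\epsilon,1)$, and that for some $\kappa>0$,*
$$G(u',\theta)-G(u,\theta)\ge\kappa(u'-u)\qquad(0\le u<u'<1,\ \theta\in\Theta).\tag{4}$$
*Then*
$$\int_\Theta e_n(\theta)\,d\theta=O_P(E_n),\qquad E_n=b(\sigma)+(n\sigma^d)^{-1/2}+q_n .$$

*Sketch of proof.* For a sample point to be misclassified by a set of tasks of measure $D$, these tasks must lie at average distance at least of order $D$ from its density rank. Integration over θ therefore turns the piecewise linear loss into a quadratic cost.

**$(n,m)$ trade-off:** If $h^*$ has Sobolev smoothness $\beta\le2$, then $b(\sigma)=O(\sigma^\beta)$. Take $\Lambda_n=\Lambda$, and discretize μ on a regular grid of $m$ nodes while keeping its atom at 1, so that $q_n=O(1/m)$. With $\sigma\asymp n^{-1/(2\beta+d)}$ and $m\gtrsim n^{\beta/(2\beta+d)}$, the error is $O_P(n^{-\beta/(2\beta+d)})$, the usual rate of Parzen estimation.

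## 5 Examples

Let $P$ be the standard Gaussian distribution in the plane and let $\epsilon=0.01$. Then $c(u)=u/2\pi$ and $|L_\theta|=2\pi\log(1/\theta)$.

**Uniform tasks:** Take $\Lambda_n\equiv1$ and μ uniform. For $\ell\le\log(1/\epsilon)$,
$$\Gamma(2\pi\ell)=\frac{1-e^{-\ell}(1+\ell)}{1-\epsilon}.$$
The map $\ell\mapsto\Gamma(2\pi\ell)$ is convex on $[0,1]$ and concave on $[1,\infty)$. Its tangent through the origin touches it at the positive root $\ell_*\approx1.793$ of $e^\ell=1+\ell+\ell^2$. By Theorem 4, a level $\theta<1$ is recovered exactly when $\theta\le e^{-\ell_*}\approx0.166$. The θ-property nevertheless holds at all levels, so a plot of coverage against θ cannot reveal the failure.

**Adding the Parzen task:** Take $\Lambda_n\equiv1$ and $\mu=(1-\omega)\delta_1+\omega\,\mathrm{Unif}(\Theta)$. For $u>\epsilon$,
$$2\pi\,\partial_uG=1-\omega+\frac{\omega}{1-\epsilon}\Big(\log\frac1u-1\Big).$$
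By Theorem 2, ITL is consistent if and only if $\omega\le(1-\epsilon)/(2-\epsilon)$. The Parzen task needs just over half of the weight.

**Ridge penalty:** Keep this μ and let Λ be Gaussian. Then
$$2\pi\,\partial_uG\ge(1-\omega)\min\Lambda-\frac{\omega\max\Lambda}{1-\epsilon}.$$
For small ω condition (4) holds, and all levels are recovered.

## 6 Conclusion

For level set estimation, ITL preserves the θ-property at all levels, and its consistency is decided by condition (3). Once any level below 1 is trained with positive limiting weight, a continuum of tasks is necessary.

Three questions remain. We do not know how far (B) can be weakened towards (B′). We have not treated penalized thresholds. We have also not treated the quantile regression half of the question of Brault et al.

# SUPPLEMENTARY MATERIAL

Let $\tau_n$, $s_n$, $S_n$ and $\bar\Lambda_n$ be defined from $(\mu_n,\Lambda_n)$ as $\tau$, $s$, $S$ and $\bar\Lambda$ are from $(\mu,\Lambda)$. By (A2) and the uniform continuity of Λ, $\bar\Lambda_n\to\bar\Lambda$ uniformly. We work on events of probability tending to one on which $\Lambda_n$ is bounded and $\bar\Lambda_n$ is bounded below by fixed positive constants. The letter $C$ denotes constants that do not depend on $n$.

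Write $U_i=U(x_i)$ and
$$\zeta=\sup_u|P_n(U\le u)-u|=O_P(n^{-1/2}).$$
We use Koksma's inequality: $|P_n\,g(U)-\int_0^1g|$ is at most ζ times the total variation of $g$.

## S.1 Optimality conditions

Linear programming duality gives
$$R_\theta(f)=-\tfrac1\theta\min\{P_n[af]:a\in[0,1]^n,\ P_na=\theta\}.$$
Let $\mathcal A$ be the set of measurable $a:\Theta\to[0,1]^n$ with $P_na(\theta)=\theta$ for $\mu_n$-almost every θ. For any bounded measurable $a:\Theta\to\mathbb R^n$, put
$$h^a(x,\theta)=\frac1n\sum_ik_\sigma(x-x_i)\int\Lambda_n(\theta,\theta')\,a_i(\theta')\,d\tau_n(\theta').$$
By the reproducing property,
$$\langle h,h^a\rangle=\int P_n[a(\theta)h(\cdot,\theta)]\,d\tau_n(\theta).\tag{S1}$$
Hence the objective in (2) equals $\frac12\|h\|^2-\min_{a\in\mathcal A}\langle h,h^a\rangle$.

The set $\mathcal A$ is convex and weakly compact in $L^2(\mu_n)^n$. Its image therefore has an element $h^a$ of minimal norm, and
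$$\langle h^a,h^a-h^{a'}\rangle\le0\qquad\text{for all }a'\in\mathcal A.\tag{S2}$$
The objective equals $-\frac12\|h^a\|^2$ at $h^a$, and it is at least $\frac12\|h-h^a\|^2-\frac12\|h^a\|^2$ at any $h$. Thus $h_n=h^a$.

From now on $a$ denotes this dual solution. By (S1) and (S2), $a(\theta)$ solves the linear program above with $f=h_n(\cdot,\theta)$, for $\mu_n$-almost every θ. For these θ,
$$\mathbf 1\{h_n(x_i,\theta)<t_n(\theta)\}\le a_i(\theta)\le\mathbf 1\{h_n(x_i,\theta)\le t_n(\theta)\}.\tag{S3}$$

## S.2 The θ-property

We use two classical results.

- *Minimum modulus* (Levin, 1964, Chapter I, Theorem 11). Let $g$ be holomorphic on $|z|\le2e\ell$ with $g(0)=1$, and let $0<\eta<1$. Outside a family of discs whose radii sum to at most $4\eta\ell$, every $|z|\le\ell$ satisfies
$$\log|g(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z'|=2e\ell}|g(z')|.$$
- *Uniform deviations* (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). For a class of sets of VC dimension $V\ge1$, $\mathbb E\sup|P_n-P|\le C\sqrt{V/n}$.

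**Lemma S.1.** *Fix $C_0\ge1$. Let $\mathcal N_n$ be the set of functions $k_\sigma*\nu$, where ν is a signed measure with $\nu(\mathbb R^d)=1$ and $|\nu|\le C_0P_n$. Let*
$$\Delta_n=\sup|(P_n-P)(E\cap L_u)|,$$
*where the supremum is over $u\in[0,1]$, $f\in\mathcal N_n$, $t\in\mathbb R$, and $E=\{f>t\}$ or $E=\{f\ge t\}$. Under (B), $\Delta_n\to0$. If $p$ has compact support, $\Delta_n=O_P((\log n)^{d/2}(n\sigma^{2d})^{-1/2})$.*

*Proof.* Fix $R\ge1$ with $C_0P(|X|>R)<1/8$, and let $0<\eta<1$. In this proof constants may depend on $R$, but not on η. Put $N=\sigma^{-2}$. Let $B_1$ and $B$ be the closed centred balls of radii $2R$ and $4R$. Choose $B_2\subset B\setminus B_1$ with $|B_2|=|B_1|$.

*Step 1: growth.* With probability tending to one, $|\nu|(|x|>R)\le1/8$ for all admissible ν. For small σ, every $f\in\mathcal N_n$ then has $\int_{B_1^c}|f|\le1/4$.

Let $F=f-t$ and $F_0=\max_B|F|$. Since $\int_{B_1}F-\int_{B_2}F\ge1/2$, we have $F_0|B_1|\ge1/4$. Integrating $t=f-F$ over $B_2$ then gives $|t|\le2F_0$. On $\mathbb C^d$ we have $|k_\sigma(z)|\le k_\sigma(0)e^{N|\operatorname{Im}z|^2/2}$. Hence, for small σ,
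$$|F(z)|\le F_0\big(4C_0|B_1|k_\sigma(0)+2\big)e^{N|\operatorname{Im}z|^2/2}\le F_0\,e^{N(1+|\operatorname{Im}z|^2)}.\tag{S4}$$

*Step 2: small values.* Pick $x_0\in B$ with $|F(x_0)|=F_0$. For each real unit vector $v$, apply the minimum modulus theorem to $g(z)=F(x_0+zv)/F(x_0)$ with $\ell=8R$. By (S4), the logarithm of the maximum is at most $CN$.

Set $\gamma=\exp(-CN\log(e/\eta))$ with $C$ large enough. On each ray from $x_0$, the points of $B$ with $|F|\le\gamma F_0$ then have length at most $8\eta\ell$. In polar coordinates this gives
$$|\{x\in B:|F(x)|\le\gamma F_0\}|\le C\eta.\tag{S5}$$

*Step 3: polynomial brackets.* Let $T$ be the Taylor polynomial of $F$ at 0 of total degree $J$. For $x\in B$, (S4) bounds $z\mapsto F(zx)$ by $F_0e^{CN}$ on $|z|\le2$. Cauchy's estimates give $|F-T|\le F_0e^{CN}2^{-J}$ on $B$. This is at most $\gamma F_0/2$ for $J=\lceil CN\log(e/\eta)\rceil$ with $C$ large enough. Therefore
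$$B\cap\{T>\gamma F_0/2\}\ \subset\ B\cap E\ \subset\ B\cap\{T\ge-\gamma F_0/2\}.$$
By (S5), the two brackets differ by a set of $P$-measure at most $C\eta$.

The sets $L_u$ form a chain, so their intersections with such brackets form a class of VC dimension at most $C(J+1)^d$. Consequently
$$\Delta_n\le O_P\Big(\sqrt{(J+1)^d/n}\Big)+C\eta+(P+P_n)(B^c).$$
Let $n\to\infty$, then $\eta\to0$, then $R\to\infty$. If the support is compact, fix $R$ so that $B$ contains it and take $\eta=1/n$. ∎

**Proof of Theorem 1.** We have $h_n(\cdot,\theta)=k_\sigma*\nu_\theta$ with $|\nu_\theta|\le CP_n$. Since $P_na(\theta')=\theta'$, the total mass of $\nu_\theta$ is $\bar\Lambda_n(\theta)$. Thus $h_n(\cdot,\theta)/\bar\Lambda_n(\theta)\in\mathcal N_n$ for all θ, with one constant $C_0$.

This function is real analytic and nonconstant, so its level surfaces are $P$-null. The quantile inequalities that define $t_n(\theta)$ now give $|P(A_n(\theta))-(1-\theta)|\le\Delta_n$. ∎

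We record a further consequence. Put $\iota_i(\theta)=\mathbf 1\{U_i<\theta\}$ and $d_n(\theta)=P_n|a(\theta)-\iota(\theta)|$. The set $\{h_n(\cdot,\theta)=t_n(\theta)\}$ has $P_n$-mass at most $2\Delta_n$. So (S3) and Lemma S.1 give, under (B),
$$\mathrm{err}_n=\int d_n\,d\mu_n+o_P(1).\tag{S6}$$

## S.3 The consistency criterion

### S.3.1 Comparison with the ideal dual solution

This subsection uses only (B′). Let $\mathrm{rk}_i$ be the rank of $U_i$ in increasing order, and define
$$a^*_i(\theta)=\min\{1,|n\theta-\mathrm{rk}_i+1|_+\}.$$
Then $a^*\in\mathcal A$ and
$$P_n|a^*(\theta)-\iota(\theta)|=|\theta-P_n(U<\theta)|\le\zeta .$$
Put
$$\delta=a-a^*,\qquad D_i=\int|\delta_i|\,d\tau_n,$$
$$r(x)=\sup_\theta|h^{a^*}(x,\theta)-h^*(x,\theta)|,\qquad\rho(x)=\sup_\theta|h_n(x,\theta)-h^*(x,\theta)|.$$
Note that $P_n\delta(\theta)=0$ and $D_i\le1/\epsilon$.

Let $\hat p=k_\sigma*P_n$. Expanding the square shows that $\mathbb E(P+P_n)\hat p^2\le C$. For numbers $z_i\ge0$, let $Z=\frac1n\sum_iz_ik_\sigma(\cdot-x_i)$. Then
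$$PZ\le\|p\|_\infty P_nz,\qquad P_nZ=P_n[z\hat p]\le O_P(1)\,(P_nz^2)^{1/2}.\tag{S7}$$

**Lemma S.2.** *We have $(P+P_n)r\to0$. Under the assumptions of Theorem 5, $(P+P_n)r^2=O_P(E_n^2)$.*

*Proof.* The elements $s(u,\cdot)$ are bounded in $\mathcal H_\Lambda$. The $\mathcal H_\Lambda$-valued Parzen estimator
$$h^\circ(x)=\frac1n\sum_ik_\sigma(x-x_i)\,s(U_i,\cdot)$$
has mean $(k_\sigma*h^*)(x)$ and variance at most $C/(n\sigma^d)$. At $x=x_i$, its own term has norm at most $C/(n\sigma^d)$. Therefore
$$\mathbb E(P+P_n)\|h^\circ-h^*\|^2_{\mathcal H_\Lambda}\le C\big(b(\sigma)^2+(n\sigma^d)^{-1}\big).$$
Here $b(\sigma)\to0$, because $h^*\in L^2(\mathbb R^d;\mathcal H_\Lambda)$. The norm of $\mathcal H_\Lambda$ dominates the supremum norm up to a constant.

It remains to bound $|h^{a^*}-h^\circ|\le Z$, where $Z$ is built from the bounded numbers
$$z_i=\sup_\theta\Big|\int\Lambda_n(\theta,\cdot)\,a_i^*\,d\tau_n-s(U_i,\theta)\Big| .$$
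Let $g_n(u)=\sup_\theta|s_n(u,\theta)-s(u,\theta)|$. It is bounded and has total variation at most $C$. By (A2), it tends to zero at every $u$ that is not an atom of μ. Replacing $a^*$ by ι and applying Koksma's inequality gives
$$P_nz\le\int_0^1g_n+C\zeta\to0 .$$
The first claim follows from (S7).

Under the assumptions of Theorem 5, integration by parts gives $\|g_n\|_\infty\le Cq_n$, and $s(\cdot,\theta)$ is uniformly Lipschitz on $[0,1)$. The integral in $z_i$ is the average of $s_n(u,\theta)$ over $u\in((\mathrm{rk}_i-1)/n,\mathrm{rk}_i/n)$, and $|u-U_i|\le\zeta$ on this interval. Hence $Z\le C(q_n+\zeta)\hat p$, which proves the second claim. ∎

By (S2), $\|h^\delta\|^2\le-\langle h^{a^*},h^\delta\rangle$. With (S1), this yields the basic inequality
$$\|h^\delta\|^2+\int P_n[\delta(\theta)h^*(\cdot,\theta)]\,d\tau_n(\theta)\ \le\ P_n[Dr].\tag{S8}$$
Since $h_n=h^{a^*}+h^\delta$, applying (S7) with $z=D$ also gives
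$$P\rho\le Pr+CP_nD,\qquad P_n\rho\le P_nr+O_P(1)\,(P_nD^2)^{1/2}.\tag{S9}$$

### S.3.2 Proof of Theorem 2

Define
$$\psi(\theta,t)=\int_0^\theta|G(u,\theta)-t|_+\,du+\int_\theta^1|t-G(u,\theta)|_+\,du,\qquad\Psi(\theta)=\min_{|t|\le\|G\|_\infty}\psi(\theta,t).$$
The function Ψ is continuous and nonnegative. Since $G$ is right-continuous in $u$, $\Psi(\theta)=0$ exactly when (3) holds at θ. So the criterion is equivalent to $\int\Psi\,d\mu=0$.

**Sufficiency.** Suppose that $\int\Psi\,d\mu=0$. For each θ and $t$, at each sample point,
$$(a-\iota)(h^*-t)\ge-\iota\,|h^*-t|_+-(1-\iota)\,|t-h^*|_+ .$$
Choose $t$ to attain $\Psi(\theta)$ and average over the sample. The functions $G(\cdot,\theta)$ have uniformly bounded variation, so Koksma's inequality applies. Using also $P_n\delta=0$ and $P_n|a^*-\iota|\le\zeta$, we obtain
$$P_n[\delta(\theta)h^*(\cdot,\theta)]\ge-\Psi(\theta)-C\zeta .$$
By (S8) and Lemma S.2,
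$$\|h^\delta\|^2\le\int\Psi\,d\tau_n+C\zeta+CP_nr\to0.$$

Now test $h^\delta$ against $(k_\sigma*p)\otimes\bar\Lambda_n$, whose norm is at most $\|p\|_{L^2}\|\Lambda_n\|_\infty^{1/2}$. By (S1),
$$\int\bar\Lambda_n(\theta)\,P_n[\delta(\theta)\,(k_\sigma*p)]\,d\tau_n(\theta)\to0 .$$
We make three substitutions in this display.

1. Replace $k_\sigma*p$ by $p$, since $\mathbb EP_n|k_\sigma*p-p|\to0$.
2. Replace $p$ by $p-c(\theta)$, since $P_n\delta=0$.
3. Replace δ by $a-\iota$, at a cost of $C\zeta$.

The product $(a_i(\theta)-\iota_i(\theta))(p(x_i)-c(\theta))$ is nonnegative, and $\bar\Lambda_n$ is bounded below. Hence
$$\int P_n\big[|a(\theta)-\iota(\theta)|\,|p-c(\theta)|\big]\,d\mu_n(\theta)\to0 .$$

Fix a small $w>0$ and let $\gamma_w=\min_{|u-\theta|\ge w}|c(u)-c(\theta)|>0$. Then
$$d_n(\theta)\le\gamma_w^{-1}P_n\big[|a(\theta)-\iota(\theta)|\,|p-c(\theta)|\big]+2w+2\zeta .$$
As $w$ is arbitrary,
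$$\int d_n\,d\mu_n\to0.\tag{S10}$$
Up to here only (B′) was used. Under (B), (S6) gives $\mathrm{err}_n\to0$.

**Necessity.** By (S6), $P_nD\le C\,\mathrm{err}_n+o_P(1)$. So (S9) gives $P\rho\le C\,\mathrm{err}_n+o_P(1)$.

Let $\bar t$ be $t_n(\theta)$ clipped to $[-\|G\|_\infty,\|G\|_\infty]$. We bound the integrand of
$$\psi(\theta,\bar t)=P\big[\mathbf 1_{L_\theta^c}|h^*-\bar t|_++\mathbf 1_{L_\theta}|\bar t-h^*|_+\big]$$
on three sets.

- Outside $A_n(\theta)\cup L_\theta$ we have $h_n<t_n$, so $|h^*-\bar t|_+\le\rho$.
- On $A_n(\theta)\cap L_\theta$ we have $h_n\ge t_n$, so $|\bar t-h^*|_+\le\rho$.
- On the symmetric difference, the integrand is at most $2\|G\|_\infty$.

Thus $\Psi(\theta)\le P\rho+2\|G\|_\infty e_n(\theta)$. Integrating against $\mu_n$ gives
$$\int\Psi\,d\mu\le C\,\mathrm{err}_n+o_P(1).$$
This proves necessity and the lower bound.

**Uniform convergence.** Suppose that every $G(\cdot,\theta)$ is strictly increasing, and assume only (B′). Then (3) holds. So (S10), (S9) and Lemma S.2 give $(P+P_n)\rho\to0$.

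The positivity of $\bar\Lambda(\theta)$ implies $\Lambda(\theta,\theta)>0$. For $\theta<1$,
$$G(\theta-,\theta)-G(\theta+,\theta)=c(\theta)\,\Lambda(\theta,\theta)\,\tau(\{\theta\}).\tag{S11}$$
Hence μ has no atom below 1, and $G$ extends continuously to $[0,1]\times\Theta$. Fix a small $w>0$. By compactness,
$$\gamma=\min_{u,\theta}\,[G(u+w,\theta)-G(u,\theta)]>0 .$$
With probability tending to one, $P_n(\rho\ge\gamma)+\zeta<w$. We work on this event.

If $\theta\ge2w$, then $t_n(\theta)\ge G(\theta-2w,\theta)$. Otherwise every sample point with $U_i\ge\theta-w$ and $\rho(x_i)<\gamma$ would have a score above $t_n(\theta)$, which would give $P_n(h_n\le t_n)<\theta$. In the same way, $t_n(\theta)\le G(\theta+2w,\theta)$ if $\theta+2w\le1$. It follows that
$$A_n(\theta)\triangle L_\theta\subset\{|U-\theta|\le3w\}\cup\{\rho\ge\gamma\}.$$
So $\sup_\theta e_n(\theta)\le6w+o_P(1)$, and $w$ is arbitrary. ∎

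### S.3.3 Proof of Corollary 3

**(a)** At an atom $\theta<1$, (S11) contradicts (3).

**(b)** If $\mu(\{1\})=0$, then $G(1-,\theta)=0$. Condition (3) with $u=\epsilon/2$ would give $s(\epsilon/2,\theta)\le0$ for μ-almost every θ. But
$$\int s(\epsilon/2,\theta)\,d\mu(\theta)=\int\bar\Lambda\,d\tau>0 .$$

**(c)** Choose $\theta\in\operatorname{supp}\mu$ with $\theta<1$. For $u<\theta<u'$ close to θ, the function $\Lambda(\theta,\cdot)$ is positive on $[u,u']\cap\Theta$. Hence $s(u,\theta)>s(u',\theta)$, and (3) fails whenever $c(u')/c(u)$ is close enough to 1.

Every continuous strictly increasing $c$ with $c(0)=0$ comes from a density satisfying (A1). It suffices to take the radially decreasing density with $|\{p\ge c(u)\}|=\int_u^1dv/c(v)$.

**(d)** Under (B′), $P_n|\hat p-p|\to0$, so $\hat c(u)\to c(u)$ for every $u\in(0,1)$. The functions $\hat c(\max(u,\epsilon))^{-1/2}$ are nonincreasing and bounded by $\hat c(\epsilon)^{-1/2}$. The normalization is fixed by $\int_0^1s_n(u)\,du=\mu_n(\Theta)=1$.

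Hence (A2) holds, with $s(u)\propto c(\max(u,\epsilon))^{-1/2}$. This function decreases strictly on $[\epsilon,1)$, so $\operatorname{supp}\mu=\Theta$. The function $G=cs$ increases strictly, so the last part of Theorem 2 applies. The sets are nested because they share one score and empirical quantiles are nondecreasing in θ. ∎

## S.4 Recovered levels

**Proof of Theorem 4.** Here $f_n=k_\sigma*Q_n$, where $Q_n$ puts mass $\frac1n\int a_i\,d\tau_n$ at $x_i$. It is a probability measure with $Q_n\le P_n/\epsilon$. The functions $S_n$ are $1/\epsilon$-Lipschitz and converge to $S$ uniformly on $[0,1]$.

For every set $B$ we have $P_n[a(\theta)\mathbf 1_B]\ge|\theta-P_n(B^c)|_+$. If $B$ is an upper level set of $f_n$, then (S3) shows that $a(\theta)$ vanishes on $B$ or equals one outside $B$, so equality holds. Integrating in θ gives
$$Q_n(B)\ge S_n(1-P_n(B)),\quad\text{with equality for upper level sets of }f_n.\tag{S12}$$

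*Step 1: the limit problem.* Since $S(u)\le1-u$ and $M$ is concave, $\bar\Gamma\le M$. So $\bar\Gamma'$ is nonincreasing, takes values in $[0,\|p\|_\infty]$, has integral one, and vanishes beyond $|\{p>0\}|$.

By (A1), the map $x\mapsto|\{p>p(x)\}|$ sends Lebesgue measure on $\{p>0\}$ to Lebesgue measure on $(0,|\{p>0\}|)$. Therefore
$$\|f^*\|_2=\|\bar\Gamma'\|_2,\qquad\int_{L_\theta}f^*=\bar\Gamma(|L_\theta|).$$

For $f\ge0$, let $\Phi(f)=\int_0^\infty S(1-P(f>y))\,dy$. Define $\Phi_n$ in the same way from $S_n$ and $P_n$. With $f^\sharp$ the decreasing rearrangement of $f$,
$$\Phi(f)\le\int_0^\infty\bar\Gamma(|\{f>y\}|)\,dy=\int_0^\infty f^\sharp\,\bar\Gamma'\le\|f\|_2\|f^*\|_2.\tag{S13}$$

Equality holds for $f=f^*$. To see this, let $y>0$ and $w_y=|\{\bar\Gamma'>y\}|$. Up to a null set, $\{f^*>y\}$ is the upper level set of $p$ of volume $w_y$, so its probability is $M(w_y)$. Either $w_y=0$, or $\bar\Gamma$ is not affine near $w_y$. Since $\bar\Gamma$ is affine on each component of the open set $\{\bar\Gamma>\Gamma\}$, we get $\Gamma(w_y)=\bar\Gamma(w_y)$ in both cases. Thus $\Phi(f^*)=\|f^*\|_2^2$.

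*Step 2: convergence of the score.* Let $\varphi_n=k_{\sigma/\sqrt2}*Q_n$, so that $f_n=k_{\sigma/\sqrt2}*\varphi_n$. By (S12),
$$\|\varphi_n\|_2^2=\int f_n\,dQ_n=\Phi_n(f_n).$$
Under (B),
$$\epsilon\|f_n\|_\infty\le\|\hat p\|_\infty\le\|p\|_\infty+k_\sigma(0)^{1/2}\|k_\sigma*(P_n-P)\|_{\mathcal H_\sigma}=\|p\|_\infty+o_P(1).$$
Lemma S.1 therefore gives $\Phi_n(f_n)=\Phi(f_n)+o_P(1)$. With (S13) and $\|f_n\|_2\le\|\varphi_n\|_2$, we obtain
$$\|\varphi_n\|_2\le\|f^*\|_2+o_P(1).$$

For any fixed bounded integrable $g$,
$$\Big|\int\varphi_n\,g-\int g\,dQ_n\Big|\le\epsilon^{-1}P_n|k_{\sigma/\sqrt2}*g-g|\to0.\tag{S14}$$
By (S12) and the Glivenko–Cantelli theorem,
$$\int f^*dQ_n\ge\Phi_n(f^*)\to\|f^*\|_2^2 .$$
Taking $g=f^*$ in (S14) and expanding the square gives $\|\varphi_n-f^*\|_2\to0$. Hence $\|f_n-f^*\|_2\to0$.

*Step 3: the sets.* Fix θ and write $A=A_n(\theta)$, $L=L_\theta$ and $e=e_n(\theta)$. By (S14) with $g=\mathbf 1_L$, we have $Q_n(L)\to\bar\Gamma(|L|)$. By (S12), Theorem 1 and Lemma S.1, $Q_n(A)\to S(\theta)=\Gamma(|L|)$. Theorem 1 and Lemma S.1 also show that $P_n(L\setminus A)$ and $P_n(A\setminus L)$ both equal $e/2+o_P(1)$. Thus
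$$\operatorname{gap}(\theta)\le Q_n(L\setminus A)+o_P(1)\le\frac e{2\epsilon}+o_P(1),$$
which is the lower bound.

For the other direction, apply (S12) to $A\cap L$ and $A\cup L$:
$$Q_n(A)+Q_n(L)\ge S(\theta+e/2)+S(\theta-e/2)-o_P(1).$$
Subtracting $2S(\theta)$ and using the definition of $S$ gives
$$\int\big|\,e/2-|\theta'-\theta|\,\big|_+\,d\tau(\theta')\le\operatorname{gap}(\theta)+o_P(1).$$
The left side is nondecreasing in $e$. If $\theta\in\operatorname{supp}\mu$, it is positive for $e>0$. So $\operatorname{gap}(\theta)=0$ implies $e\to0$.

Finally, the recovered levels form a compact set $K$, since gap is continuous. For $w>0$, choose a finite subset of $K$ such that every $\theta\in K$ lies between two of its points $\theta_1\le\theta_2$ with $\theta_2-\theta_1\le w$. Nestedness gives $e_n(\theta)\le e_n(\theta_1)+e_n(\theta_2)+w$, which proves uniformity. ∎

## S.5 Rates

**Proof of Theorem 5.**

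*Step 1: the dual variables.* Let $u_n(\theta)$ be the $\lceil n\theta\rceil$-th smallest of the $U_i$, so that $|u_n(\theta)-\theta|\le\zeta$. We have $\delta_i(\theta)\le0$ when $U_i<u_n(\theta)$, and $\delta_i(\theta)\ge0$ when $U_i>u_n(\theta)$. Using $P_n\delta=0$ and (4),
$$P_n[\delta(\theta)h^*(\cdot,\theta)]=P_n\big[\delta(\theta)\big(G(U,\theta)-G(u_n(\theta),\theta)\big)\big]\ge\kappa\,P_n\big[|\delta(\theta)|\,(|U-\theta|-\zeta)\big].$$

The task θ = 1 does not contribute to $D_i$, because $a_i(1)=a^*_i(1)=1$. Moreover, for some constant $C_1$ and all $w\ge0$,
$$\tau_n\{\theta<1:|\theta-U_i|\le w\}\le C_1(w+q_n).$$
Taking $w=D_i/(2C_1)$ gives
$$\int|\delta_i(\theta)|\,|U_i-\theta|\,d\tau_n(\theta)\ge w\big(D_i-C_1(w+q_n)\big)=\frac{D_i^2}{4C_1}-\frac{q_nD_i}2 .$$
Substituting into (S8) yields
$$P_nD^2\le C\,P_n[D(r+\zeta+q_n)].$$
By the Cauchy–Schwarz inequality and Lemma S.2, $(P_nD^2)^{1/2}=O_P(E_n)$. Then (S9) gives $(P+P_n)\rho=O_P(E_n)$.

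*Step 2: the sets.* Extend each $G(\cdot,\theta)$ continuously to $\mathbb R$, with slope κ outside $[0,1]$. Define
$$\hat U(x,\theta)=G(\cdot,\theta)^{-1}(h_n(x,\theta)).$$
By (4), $|\hat U(x,\theta)-U(x)|\le\rho(x)/\kappa$. Also $A_n(\theta)=\{\hat U(\cdot,\theta)\ge v_n(\theta)\}$, where $v_n(\theta)$ is an empirical θ-quantile of $\hat U(\cdot,\theta)$.

Let $v^\pm$ be the empirical quantile functions of $U\pm\rho/\kappa$. For Lebesgue-almost every θ, both $v_n(\theta)$ and $u_n(\theta)$ lie in $[v^-(\theta),v^+(\theta)]$. Hence
$$\int_\Theta|v_n(\theta)-\theta|\,d\theta\le\int_0^1(v^+-v^-)+\zeta=\frac2\kappa P_n\rho+\zeta .$$

If $x\in A_n(\theta)\triangle L_\theta$, then $|U(x)-\theta|\le\rho(x)/\kappa+|v_n(\theta)-\theta|$. So $|U(x)-\theta|$ is at most twice one of these two terms. In the first case we integrate over θ first. In the second we integrate over $x$ first and use that $U$ is uniform. This gives
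$$\int_\Theta e_n(\theta)\,d\theta\le\frac4\kappa P\rho+4\int_\Theta|v_n(\theta)-\theta|\,d\theta=O_P(E_n).\qquad∎$$
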